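# Efficient Treatment-Effect Estimation with Learned Surrogate Encoders in Polynomial Time, and Its Computational Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Lyu (2026) prove efficient treatment-effect inference with partially observed outcomes, when the nuisance functions depend on covariates and surrogates through two unknown encoders. They require a composite smoothness $s_{\rm comp}>1/2$ and assume that network training leaves small optimization gaps. In the same model, we construct an efficient estimator that runs in polynomial time and needs no optimization assumption. It suffices that $s_{\rm comp}>1/4+1/p$, where $p$ is the smallest smoothness order among the nuisance heads and the surrogate encoder. For $p\ge4$ this covers their whole range, and for large $p$ it nearly halves the required smoothness. Under the partite hypergraph planted clique conjecture, the constant in our general condition is sharp. For $p\le3$, the same conjecture rules out every polynomial-time root-$n$ estimator in some models with $s_{\rm comp}>1/2$.

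## 1 Introduction

**Background.** When an outcome is observed for only some units, a post-treatment image or text can serve as a surrogate. The SIRNET method of Shi and Lyu (2026) learns a baseline encoder, a surrogate encoder and seven nuisance heads, and inserts them into the efficient score of Kallus and Mao (2025). For $s=s_{\rm comp}>1/2$, their Theorem 2 bounds the squared nuisance errors by

$$O_P\Big\{(\log^3 n/n)^{2s/(2s+1)}+\delta_{{\rm sup},n}+\max_w\delta_{\mu(w),n}\Big\}.$$

Each $\delta$ is the excess of a fitted empirical loss over its global minimum in a class of networks. Efficiency follows if these gaps are $o_P(n^{-1/2})$. They leave open whether a training algorithm achieves this.

**Contributions.** We identify an index $\chi$, defined in (1), that governs efficient estimation in polynomial time.

1. If $\chi<4$, an explicit polynomial-time estimator is efficient uniformly over the model (Theorem 1). No density or eigenvalue condition is placed on the covariates or surrogates.
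2. Under the planted clique assumption stated below, the constant 4 cannot be increased (Theorem 2 and Corollary 3).
3. Under that assumption, $s_{\rm comp}>1/2$ guarantees polynomial-time efficiency exactly when $p\ge4$. For smaller $p$, there are models in which no polynomial-time training method satisfies the gap conditions uniformly.

The estimator searches for the encoders only coarsely, and separately on each small cell. On each cell, the remaining estimation problem is linear.

## 2 Related Work

**Inference with learned nuisances.** Neural regression theory (Schmidt-Hieber, 2020; Farrell, Liang and Misra, 2021) concerns near-global empirical minimizers. Its $o(n^{-1/4})$ rates need a smoothness-to-dimension ratio above $1/2$. Gu, Yin, Cai and Fan (2026) and Gu (2026) improve the usual product remainder. Their bounds retain a squared stochastic error, so the threshold stays at $1/2$ for equally rough nuisances, and their methods optimize over the learner class. Chernozhukov and Shi (2026) obtain further debiasing when a learned kernel captures the nuisance error.

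**Inference below the $n^{-1/4}$ rate.** For smooth nuisances in known coordinates, the root-$n$ threshold is $1/4$ under conditions on the covariate density (Robins et al., 2008, 2009; Liu et al., 2017). Applied here, that theory would ask the heads to be smooth relative to the ambient dimension. We borrow independent undersmoothed fits from Newey and Robins (2018), and series inversion from the higher-order influence function literature. Our diagonal correction is a ridge version of that in Hartley, Rao and Kiefer (1969) and Cattaneo, Jansson and Newey (2018). Local search for the inner map of a composition appears in Juditsky, Lepski and Tsybakov (2009). Our features are sparse tensor products (Smolyak, 1963).

**Computational barriers.** Bhattacharya and Sen (2025) give hardness results for causal effects under interference. Our reduction starts from the conjecture of Brennan and Bresler (2020). It uses their rotation technique, with the Gaussianization and cloning steps of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Amplifying a weak test by noise and anticoncentration is an idea of Nagda and Raghavendra (2025).

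## 3 Setup and Methodological Foundation

### 3.1 Setup

We observe $n$ independent copies of $O=(X,W,S,R,RY)$. Here $X\in[-1,1]^{D_X}$ holds the covariates, $W\in\{0,1\}$ is the treatment, $S=S(W)\in[-1,1]^{D_S}$ is the surrogate, and $R$ indicates that $Y=Y(W)$ is observed. The target is $\tau_0=E[Y(1)-Y(0)]$. The seven nuisances are

$$
\begin{aligned}
e_0(X)&=P(W=1\mid X), & \tilde\mu_0(w,X,S)&=E[Y\mid W=w,X,S,R=1],\\
r_0(w,X,S)&=P(R=1\mid W=w,X,S), & \mu_0(w,X)&=E[\tilde\mu_0(w,X,S)\mid W=w,X].
\end{aligned}
$$

Fix $\epsilon\in(0,1/2)$ and $K,\sigma\ge1$.

**Assumption 1 (Identification and noise).** The potential outcomes and surrogates are independent of $W$ given $X$, and $R\perp Y\mid W,X,S$. Both $e_0$ and $r_0$ lie in $[\epsilon,1-\epsilon]$. Given $(W,X,S)$ and $R=1$, the residual $Y-\tilde\mu_0$ is $\sigma$-sub-Gaussian.

**Assumption 2 (Smooth representations).** There are representations $B=b_0(X)\in[-1,1]^{d_B}$ and $H=g_0(B,S)\in[-1,1]^{d_H}$. The nuisances $e_0$ and $\mu_0(w,\cdot)$ are functions of $B$, while $r_0(w,\cdot)$ and $\tilde\mu_0(w,\cdot)$ are functions of $(B,H)$. These seven functions are the *heads*. On their respective cubes, the coordinates of $b_0$, the coordinates of $g_0$, and each head $h$ have norm at most $K$ in $W^{p_b,\infty}$, $W^{p_h,\infty}$ and $W^{p(h),\infty}$. All orders are positive integers.

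Let $\mathcal P$ be the resulting model, with dimensions, orders and constants fixed and known. This is the model of Shi and Lyu without their lower bounds on smoothness. With $d(h)$ the input dimension of head $h$, define

$$s_{\rm comp}=\min\Big\{\frac{p_b}{D_X},\ \frac{p_h}{d_B+D_S},\ \min_h\frac{p(h)}{d(h)}\Big\},\qquad p=\min\{p_h,\ \min_h p(h)\},$$

$$\beta=\frac1{s_{\rm comp}},\qquad a=\frac{D_X}{p_b}+\frac{d_B+D_S}{p_h},\qquad \chi=\beta+\frac{2a}{p}.\tag{1}$$

### 3.2 Influence Function and Orthogonal Score

For a fixed arm $w$, write $e=P(W=w\mid X)$, and let $r,\tilde\mu,\mu$ be its other true nuisances. Put

$$\varphi_w=\mu+\mathbf 1\{W=w\}\,\alpha_e\{\tilde\mu-\mu+R\,\alpha_r(Y-\tilde\mu)\},\qquad \alpha_e=1/e,\quad \alpha_r=1/r.\tag{2}$$

Then $\tau_0=E[\varphi_1-\varphi_0]$. The function $\psi=\varphi_1-\varphi_0-\tau_0$ is the efficient influence function in the nonparametric model (Kallus and Mao, 2025, Theorem 2.1), and $V^*=E\psi^2$ is the efficiency bound.

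Let $\hat\varphi_w$ use four fitted functions in (2). Holding them fixed, iterated expectation gives

$$E[\hat\varphi_w-\varphi_w]=E[(1-e\hat\alpha_e)(\hat\mu-\mu)]+E[\mathbf 1\{W=w\}\hat\alpha_e(1-r\hat\alpha_r)(\hat{\tilde\mu}-\tilde\mu)].\tag{3}$$

## 4 Estimator Details

Suppose $\chi<4$, and choose $c>0$ with $\chi(1/4+c)\le1-4c$. Set

$$\zeta=n^{-1/4-c},\qquad \rho=\zeta^{1/p},\qquad m=\rho^{-a},\qquad k=\zeta^{-\beta}.$$

Since $m^2k=\zeta^{-\chi}$, we have

$$m\sqrt k\le n\zeta^2,\qquad mk\le n^{1-4c}.\tag{4}$$

Also set $N=\lfloor n/\log^4n\rfloor$, $\lambda=\lceil\log^4n\rceil$ and $J=\lceil\log^2n\rceil$. The symbol $\lessapprox$ means inequality up to a factor $C\log^Cn$. Constants depend only on the model and $c$.

### 4.1 Architecture

Partition $[-1,1]^{D_X}$ into dyadic cubes $Q$ of side comparable to $\rho^{1/p_b}$. On each $Q$, list all $\mathbb R^{d_B}$-valued polynomials $\pi$ of degree below $p_b$ whose coefficients, in rescaled coordinates, lie on a dyadic grid of mesh comparable to $\rho$ in $[-K-1,K+1]$. Clip their values to $[-1,1]^{d_B}$.

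In the same way, partition $[-1,1]^{d_B+D_S}$ into cubes $Q'$ of side comparable to $\rho^{1/p_h}$. On each, list clipped $\mathbb R^{d_H}$-valued polynomials $\pi'$ of degree below $p_h$.

A *leaf* is a tuple $\ell=(Q,\pi,Q',\pi')$, with region

$$A_\ell=\{(x,s):x\in Q,\ (\pi(x),s)\in Q'\}.$$

A *selection* chooses one $\pi$ for each $Q$ and one $\pi'$ for each pair $(Q,Q')$. Its $O(m)$ regions partition the input space. There are only $n^{O(1)}$ leaves in total. For nuisances that depend on $X$ alone, omit $Q'$ and $\pi'$.

For each nuisance, Lemma 4 gives every leaf an explicit feature map $\phi_\ell$ of dimension $\lessapprox k$.

### 4.2 Training Objective

One fit uses two independent batches of $N$ inputs $V_i$. The first batch carries two response vectors $Z,Z'$, which may coincide. The second carries one.

For each leaf, restrict the first batch to $A_\ell$, and let $\Phi$ have rows $\phi_\ell(V_i)^\top$. Compute

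$$U=(I+\Phi\Phi^\top/\lambda)^{-1},\qquad t=(U\circ U)^{-1}(\mathbf 1-\operatorname{diag}U),$$

$$M=U+U\operatorname{Diag}(t)\,U,\qquad T_\ell=Z^\top MZ'.$$

Here $\circ$ is the entrywise product, and an empty leaf has $T_\ell=0$. The matrix $M$ has unit diagonal, so the unknown noise variances contribute equally to all selections.

Choose a selection minimizing $\sum_\ell T_\ell$. This is done exactly, by enumeration, because the minimum equals

$$\sum_Q\min_\pi\sum_{Q'}\min_{\pi'}T_{(Q,\pi,Q',\pi')}.\tag{5}$$

Finally, run ridge regression with penalty $\lambda$ on the second batch, using the selected features.

### 4.3 Estimation and Inference

**Cross-fitting.** Split the sample into halves, each used once for training and once for evaluation. Cut the training half into blocks of $\lfloor n/\log^3n\rfloor$ units. Every batch consists of the first $N$ eligible units of a new block. If blocks or units run out, return zero. For each arm, make the following fits.

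| Target | Eligible units | Response | Number of fits | Clipping interval |
|---|---|---|---|---|
| $e$ | all | $\mathbf 1\{W=w\}$ | $J$ | $[\epsilon/2,1-\epsilon/2]$ |
| $r$ | $W=w$ | $R$ | $J$ | $[\epsilon/2,1-\epsilon/2]$ |
| $\tilde\mu$ | $W=w,\ R=1$ | $Y$ | 4 | $[-K-1,K+1]$ |
| $\mu$ | $W=w$ | generated | 1 | none |

In the first three rows, $Z=Z'$. In the last row the input is $X$, and the three responses are the values at $(X_i,S_i)$ of three different fits of $\tilde\mu$. The fourth fit of $\tilde\mu$ enters the score.

**Orthogonal estimator.** Define

$$\hat\alpha_e=\sum_{j=0}^{J-1}\prod_{l=1}^j(1-\hat e_l),\qquad \hat\alpha_r=\sum_{j=0}^{J-1}\prod_{l=1}^j(1-\hat r_l).$$

Let $\hat\tau$ be the mean of the $n$ held-out values of $\hat\varphi_1-\hat\varphi_0$. Let $n\,\widehat{\rm se}^2$ be their sample variance.

### 4.4 Theoretical Guarantees

**Theorem 1 (Polynomial-time efficiency).** *If $\chi<4$, then $\hat\tau$ and $\widehat{\rm se}^2$ are computable in $n^{O(1)}$ arithmetic operations. Uniformly over $\mathcal P$,*

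$$\hat\tau-\tau_0=\frac1n\sum_{i=1}^n\psi(O_i)+O_P(n^{-1/2-c}),\qquad n\,\widehat{\rm se}^2=V^*+o_P(1).$$

*Hence $\sqrt n(\hat\tau-\tau_0)\rightsquigarrow N(0,V^*)$. Wald intervals are asymptotically valid, uniformly over laws with $V^*$ bounded away from zero.*

The converse uses the following case of Conjecture 2.3 of Brennan and Bresler (2020).

**Assumption 3 (Partite hypergraph planted clique).** Fix any $D\ge3$ and $\gamma\in(0,1)$. Take $D\lceil L_0^{1-\gamma}\rceil$ parts of $L_0$ vertices each. Under the null, every $D$-set of vertices is a hyperedge independently with probability $1/2$. Under the alternative, a clique is added on one uniformly chosen vertex from each part. No randomized polynomial-time test has both error probabilities tending to zero as $L_0\to\infty$.

Call a model *hard* if there is $c'>0$ such that every randomized polynomial-time estimator $\tilde\tau$ satisfies

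$$\sup_{P\in\mathcal P}P\big(|\tilde\tau-\tau_0|>n^{-1/2+c'}\big)>1/3\quad\text{for infinitely many }n.$$

**Theorem 2 (Computational lower bound).** *Suppose Assumption 3 holds. Let both encoders have order $q$ and all heads have order $p\le q$. Let $d=d_B+d_H$, $D_X\ge d_B$ and $D_S>d_H$. If*

$$D_X+D_S-d+\lfloor qd/2\rfloor>2p(q+1),\tag{6}$$

*then $\mathcal P$ is hard, even when treatment is assigned by a fair coin.*

When $s_{\rm comp}=p/d$, condition (6) follows from $\chi\ge4+4(1+\beta)/q$. In that case the two theorems meet at $\chi=4$, up to a window of width $O(1/q)$.

**Corollary 3.**

*(a) Theorem 1 applies whenever $s_{\rm comp}>1/4+1/p$. In particular, it applies to every model with $s_{\rm comp}>1/2$ and either $p\ge4$ or $d_B\ge6$.*

*(b) Under Assumption 3, for each $p\le3$ there is a hard model with $s_{\rm comp}>1/2$.*

*(c) Under Assumption 3, for every $p$ there are hard models with $s_{\rm comp}>1/4$ and $\chi$ arbitrarily close to 4.*

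In a hard model, no polynomial-time method estimates all nuisances at rate $o_P(n^{-1/4})$ uniformly. Otherwise clipping, cross-fitting and (3) would give a root-$n$ estimator. This rate is what Shi and Lyu deduce from their gap conditions. So in the models of part (b), polynomial-time training cannot meet those conditions uniformly.

## 5 Discussion

**Summary.** Efficient inference with learned surrogate encoders requires neither global network optimization nor $s_{\rm comp}>1/2$. For example, take $D_X=D_S=64$, $d_B=32$, $d_H=64$ and a common smoothness order. The earlier theorem needs order 49 and small gaps, while Theorem 1 needs only order 27.

**Future directions.** The exact boundary remains open inside the $O(1/q)$ window, and when an encoder is rougher than every head. Adaptation to unknown orders is also open.

**Limitations.** The estimator replaces the SIRNET network fits, so Theorem 1 does not certify gradient descent. The exponent of its running time is large, and we make no claim of practical speed. The lower bound rests on a conjecture and uses discrete covariate distributions, which the model allows.

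# Appendix

## A Technical Results and Proofs

### A.1 Technical lemmas

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under the input law $P^\circ$ of the fit in question. An event holds *w.h.p.* if its complement has probability $O(n^{-A})$ for every $A$, uniformly over $\mathcal P$. Union bounds over polynomially many events are used without comment.

A vector $\vartheta$ is *sub-Gaussian* if $Ee^{u^\top\vartheta}\le e^{C|u|^2}$ for all $u$. In that case $|u^\top\vartheta|\lessapprox|u|$ w.h.p. for each fixed $u$. We use two further standard bounds.

* **Hanson–Wright** (Rudelson and Vershynin, 2013). If $\xi$ has independent centered sub-Gaussian coordinates and $A$ has zero diagonal, then $|\xi^\top A\xi|\lessapprox\|A\|_F$ w.h.p.
* **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $x_1,\dots,x_N$ be i.i.d. vectors of dimension $n^{O(1)}$, with $|x_i|\le C$ and $\Sigma=Ex_ix_i^\top$. Then w.h.p.

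$$\tfrac12(N\Sigma+\lambda I)\preceq\sum_ix_ix_i^\top+\lambda I\preceq2(N\Sigma+\lambda I).\tag{7}$$

For (7), conjugate the summands $x_ix_i^\top+\lambda I/N$ by $(N\Sigma+\lambda I)^{-1/2}$. Each then has norm $O(1/\lambda)$.

**Lemma 4 (Local linearization).** *For each of the seven nuisances there are feature maps $\phi_\ell$, independent of $P$, that vanish outside $A_\ell$ and satisfy $|\phi_\ell|\le1$ and $\dim\phi_\ell\lessapprox k$. For every true nuisance $f$, some selection $\mathcal S^*$ has coefficients $\theta_\ell$ with*

$$\sup_{A_\ell}|f-\theta_\ell^\top\phi_\ell|\lessapprox\zeta,\qquad |\theta_\ell|^2\lessapprox1+k\zeta^2\qquad(\ell\in\mathcal S^*).$$

*Proof.* Say that a function has *type* $(A,b)$ if it equals $\sum_{j\ge0}A2^{-j}\theta_j^\top\Phi_j$, where $\|\theta_j\|_\infty\le C$ and the $\Phi_j$ are known maps with $\|\Phi_j\|_1\le C$ pointwise and $\dim\Phi_j\le C2^{jb}$.

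Let $u$ be defined on a $d$-dimensional cube of side $l$. If $|u|\le Cl^o$ and its derivatives of order $o$ are bounded, then $u$ has type $(l^o,d/o)$. To see this, take piecewise Taylor polynomials of degree $o-1$ on subcubes of side $l2^{-i}$. The first approximation and the successive differences have size $O(l^o2^{-io})$. Expand them in locally rescaled monomials and put $j=io$.

On each $Q$, round the Taylor polynomial of $(1-C_0\rho)b_0$ to the grid. For a large constant $C_0$, this gives a candidate $\pi$ within $O(\rho)$ of $b_0$ for which clipping is inactive. Choose $\pi'$ for $g_0$ on each $Q'$ in the same way. This defines $\mathcal S^*$. On one of its leaves, put

$$z=(\pi(x),s),\qquad y=(\pi(x),\pi'(z)),\qquad u=b_0(x)-\pi(x),\qquad v=(g_0-\pi')(z).$$

The maps $z$ and $y$ are determined by the leaf. Every coordinate of $u$ and $v$ has type $(\rho,\beta)$. Taylor expansion in the first $d_B$ arguments gives

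$$g_0(b_0(x),s)=\pi'(z)+v+\sum_{1\le|\alpha|<p}\partial^\alpha g_0(z)\,u^\alpha/\alpha!+O(\rho^p).$$

Insert this into the degree-$(p-1)$ Taylor expansion of the head $h$ at $y$. Up to $O(\rho^p)=O(\zeta)$, the function $f$ is then a fixed finite linear combination of products. Each product has $i<p$ factors that are coordinates of $u$ or $v$. Its other factors are derivatives of $h$ at $y$ or of $g_0$ at $z$, each of order at most $i$.

Such a derivative comes from a function of smoothness $o\ge p$ in at most $\beta o$ variables. Since $o/(o-i)\le p/(p-i)$, it has type $(1,\beta p/(p-i))$.

Multiply out the expansions of the factors. Each resulting term is $A\theta^\top\Phi$, where $\Phi$ is a tensor product of known maps, $\|\theta\|_\infty\le C$ and $\|\Phi\|_1\le C$. If the levels sum to $j$, then

$$A=\rho^i2^{-j},\qquad\dim\Phi\le C2^{j\beta p/(p-i)}.$$

There are $O((j+1)^C)$ terms with a given $j$. Hence the terms with $A<\zeta$ sum to $\lessapprox\zeta$, and there are $\lessapprox1$ other terms.

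For $A\ge\zeta=\rho^p$ we have $2^j=\rho^i/A\le A^{-(p-i)/p}$. Therefore

$$\dim\Phi\le CA^{-\beta}\le Ck,\qquad |A\theta|^2\le CA^{2-\beta}\le C(1+k\zeta^2).$$

Concatenate the retained maps and divide by a power of $\log n$ to obtain $\phi_\ell$. The same recipe defines the features on every other leaf. For nuisances of $X$ alone, omit $g_0$, $\pi'$ and $v$. ∎

**Lemma 5 (Diagonal correction).** *For $\lambda\ge6$, the matrix $M$ is well defined and has unit diagonal. Moreover, $U/2\preceq M\preceq3U/2$ and $\|M-I\|_F\lessapprox\sqrt k$.*

*Proof.* Let $E=I-U$. Then $0\preceq E\preceq I$, $E\preceq\Phi\Phi^\top/\lambda$ and $\operatorname{rank}E\lessapprox k$. In particular, $\sum_jE_{ij}^2\le E_{ii}\le1/\lambda$.

So the symmetric matrix $U\circ U-I$ has absolute row sums at most $3/\lambda\le1/2$. It follows that $t$ exists, $\|t\|_\infty\le2/\lambda\le1/2$ and $|t|\le2\|E\|_F$.

The definition of $t$ gives the unit diagonal. The ordering follows from $U^2\preceq U$. Finally, $\|M-I\|_F\le\|E\|_F+|t|\le3\|E\|_F$. ∎

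The next definition separates the error of a fit into a small bias and a noise that is small in every fixed direction. Call a random function $\nu=\omega(\cdot)^\top\vartheta$ *diffuse* if $\vartheta$ is sub-Gaussian given the random map $\omega$, and

$$\dim\omega\lessapprox mk,\qquad\sup|\omega|^2\le1/\lambda,\qquad P^\circ\omega\omega^\top\preceq CI/N.$$

Call a fit *regular* if $\hat f=f+\eta+\nu$, where $\nu$ is diffuse and $\|\eta\|\lessapprox\zeta$ w.h.p. Here $\eta,\omega,\vartheta$ may depend only on $P$ and the data used for that fit.

Both properties survive a change to a measure with bounded density relative to $P^\circ$. By Jensen's inequality, they also survive conditional expectation in the input. By (4), for any function $u$ independent of the fit, w.h.p.

$$\|\hat f-f\|\lessapprox\zeta+\sqrt{mk/n}\lessapprox n^{-2c},\qquad |P^\circ\nu u|\lessapprox n^{-1/2}\|u\|.\tag{8}$$

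The second bound uses $|P^\circ\omega u|^2\le C\|u\|^2/N$.

**Lemma 6 (Regularity of the fits).** *Every fit in Section 4.3 is regular.*

*Proof.* We treat direct and generated responses together. The generated case uses the conclusion for the direct fits of $\tilde\mu$, transferred by overlap to the law given $W=w$.

*Responses.* Write each response as

$$Z_i=f(V_i)+\eta(V_i)+\nu(V_i)+\xi_i.$$

For direct responses, $\eta=\nu=0$. For generated responses, $\eta$ and $\nu$ are the conditional means, given $X$ and $W=w$, of the corresponding parts of the earlier fit. Primes refer to $Z'$.

Given the inputs and the earlier fits, the pairs $(\xi_i,\xi_i')$ are independent across $i$, centered and sub-Gaussian. The pairs $(\eta,\nu)$ and $(\eta',\nu')$ are independent of each other and of the batch.

Applying (7) to $\sqrt\lambda\,\omega(V_i)$ gives $\sum_i\omega(V_i)\omega(V_i)^\top\preceq CI$ w.h.p. On this event, the vector $(\nu(V_i))_i$ is sub-Gaussian given $\omega$ and the inputs.

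The function $\eta+\nu$ is bounded, because the earlier fit is clipped. Also $\max_i|\nu(V_i)|\le1$ w.h.p., so all the $\eta(V_i)$ are bounded w.h.p. Bernstein's inequality for the truncated squares then gives

$$\sum_i\eta(V_i)^2\lessapprox n\zeta^2\quad\text{w.h.p.}\tag{9}$$

*Selection.* Fix a leaf, and identify functions with their vectors of first-batch values in that leaf. Put

$$F_\ell=f^\top Uf=\min_\theta\{|f-\Phi\theta|^2+\lambda|\theta|^2\}.$$

Let $y=f+\eta$ and $\varsigma=\nu+\xi$, with primed versions defined likewise. Then

$$T_\ell-\varsigma^\top\varsigma'=y^\top My'+y^\top M\varsigma'+\varsigma^\top My'+\varsigma^\top(M-I)\varsigma'.$$

By the independence just described, the two middle terms are $\lessapprox|My|+|My'|$ in absolute value w.h.p. Lemma 5 gives $|My|^2\le C(F_\ell+|\eta|^2)$, and similarly for $y'$.

The last term has four parts. Hanson–Wright, applied to $\xi+\xi'$ and $\xi-\xi'$, gives $|\xi^\top(M-I)\xi'|\lessapprox\sqrt k$. Bounding one row at a time gives $|(M-I)\nu|+|(M-I)\nu'|\lessapprox\sqrt k$. Each of the other three parts pairs one of these vectors with a conditionally sub-Gaussian vector, so it too is $\lessapprox\sqrt k$.

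Now use $F_\ell/2\le f^\top Mf\le3F_\ell/2$ and Young's inequality. W.h.p., for all leaves at once,

$$\tfrac14F_\ell-E_\ell\le T_\ell-\varsigma^\top\varsigma'\le\tfrac74F_\ell+E_\ell,\qquad E_\ell\lessapprox\sqrt k+|\eta|^2+|\eta'|^2.$$

The sum of $\varsigma^\top\varsigma'$ over a selection is the same for all selections. Compare the chosen selection $\hat{\mathcal S}$ with $\mathcal S^*$. By Lemma 4, (9) and (4),

$$\sum_{\ell\in\hat{\mathcal S}}F_\ell\lessapprox n\zeta^2+m(1+k\zeta^2)+m\sqrt k\lessapprox n\zeta^2.\tag{10}$$

*Refitting.* Apply (7) to $(f\mathbf 1_{A_\ell},\phi_\ell)$ and evaluate at the vector $(1,-\theta)$. W.h.p., for all $\ell$ and $\theta$, the quantity

$$N\|f\mathbf 1_{A_\ell}-\theta^\top\phi_\ell\|^2+\lambda|\theta|^2+\lambda$$

is within a factor 2 of its empirical version on either batch. At the second-batch ridge solution with noiseless response $f$, it is therefore at most $8(F_\ell+\lambda)$. By (10), the noiseless fit $\bar f$ satisfies $\|\bar f-f\|\lessapprox\zeta$.

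Let $\phi$ concatenate the selected features. Let $\Phi$ now be its second-batch design matrix, and set $G=\Phi^\top\Phi+\lambda I$ and $\omega_*=G^{-1/2}\phi$. With $\eta,\nu,\xi$ referring to the second batch, the unclipped fit is

$$\bar f+\omega_*^\top G^{-1/2}\Phi^\top\eta+\omega_*^\top\vartheta_*,\qquad\vartheta_*=G^{-1/2}\Phi^\top(\nu+\xi).$$

We have $|\omega_*|^2\le1/\lambda$ and $\|G^{-1/2}\Phi^\top\|_{\rm op}\le1$. By (7), $P^\circ\omega_*\omega_*^\top\preceq2I/N$. So (9) shows that the middle term has norm $\lessapprox\zeta$.

Condition on the selection, the second-batch inputs and, in the generated case, the map $\omega$ of the third earlier fit. These determine whether the second-batch events (7) hold. If they fail, redefine $\omega_*$ and $\vartheta_*$ to be zero. Under this conditioning, $\vartheta_*$ is sub-Gaussian, as one sees by integrating first over $\xi$ and then over $\nu$. Thus $\nu_*=\omega_*^\top\vartheta_*$ is diffuse, and the unclipped fit is regular.

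*Clipping.* Only direct fits are clipped. For them, $\eta_*=\bar f-f$ is fixed by the preceding conditioning, so $\nu^\dagger=\nu_*\mathbf 1\{|\eta_*|\le\epsilon/4\}$ is diffuse. Clipping is inactive where both $|\eta_*|$ and $|\nu_*|$ are at most $\epsilon/4$. Hence, on the events (7), the clipped fit satisfies

$$|\hat f-f-\nu^\dagger|\le C|\eta_*|+C|\nu_*|\mathbf 1\{|\nu_*|>\epsilon/4\}.$$

The last term has mean square at most $Ce^{-\lambda/C}$. Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 1

The algorithm makes $O(\log^2n)$ fits. Each evaluates polynomially many piecewise polynomial features, solves polynomially many linear systems, and computes (5). This proves the running-time claim.

By overlap, all required batches exist w.h.p. Conditionally on this event, they are independent i.i.d. samples from their respective laws.

Let $\hat f_1,\hat f_2$ be regular fits and $u$ a bounded random function, with the three independent. The product of the two errors equals $\eta_1\eta_2+\nu_1(\hat f_2-f_2)+\eta_1\nu_2$. By (8), w.h.p.

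$$|P^\circ u(\hat f_1-f_1)(\hat f_2-f_2)|\lessapprox\zeta^2+n^{-1/2}(n^{-2c}+\zeta)\lessapprox n^{-1/2-2c}.\tag{11}$$

Put $\Pi_j=\prod_{l\le j}(1-\hat e_l)$, so that $0\le\Pi_j\le(1-\epsilon/2)^j$. Telescoping gives

$$1-e\hat\alpha_e=\Pi_J+\sum_{j=1}^J\Pi_{j-1}(\hat e_j-e),\tag{12}$$

and the same identity holds for $r$. The term $\Pi_J$ is smaller than every power of $1/n$.

Insert (12) and its analogue into (3). Every remaining term has the form in (11), because its multiplier uses other batches. So the conditional bias of $\hat\varphi_w$ is $\lessapprox n^{-1/2-2c}$ w.h.p.

By (8) and (12), all four fitted functions in (2) have $L^2$ error $\lessapprox n^{-2c}$. The functions $\hat\alpha_e,\hat\alpha_r,\hat{\tilde\mu}$ and the conditional second moment of the observed outcome are bounded. Hence $\|\hat\varphi_w-\varphi_w\|_{L^2(P)}\lessapprox n^{-2c}$ w.h.p.

Chebyshev's inequality on each evaluation half, given the training half, now yields the expansion. Markov's inequality shows that the empirical mean of $(\hat\varphi_w-\varphi_w)^2$ is $o_P(1)$. Since $E\psi^4$ is uniformly bounded, variance consistency and the uniform central limit theorem follow. ∎

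### A.3 Proof of Theorem 2

Notation introduced here is local to this subsection. We embed many independent planted problems in the causal model. An accurate estimator then gives a weak test for one of them, which we amplify into a test for the clique.

**Parameters.** Let $D$ be the left side of (6), and let $\ell=D_X+D_S-d$ and $\gamma=1/(40Dpq)$. Given $L_0$, choose a prime $L\in(L_0,2L_0]$. Set

$$\kappa=\lceil L_0^{1-\gamma}\rceil,\qquad T=\lceil L^{10D\gamma}\rceil,\qquad M=\lceil\log L\rceil,$$

$$\lambda=T^{-2/3},\qquad\varrho=T^{-1/30},\qquad\alpha=\varrho M^{-3/2}L^{-D/2}.$$

Write $\operatorname{cas}=\cos+\sin$. With $\Phi$ the standard normal distribution function, put

$$\Psi(u)=2\Phi\{\alpha\operatorname{cas}(2\pi u)\}-1.$$

Let $\Xi=[\kappa]^D\times\{0,\dots,L-1\}^D$. A *secret* consists of a sign $\varsigma$ and maps $j_1,\dots,j_D:[\kappa]\to[L_0]$. Its signal is

$$f(c,\xi)=\varsigma\,\Psi\Big(\sum_{i=1}^Dj_i(c_i)\xi_i/L\Big),\qquad(c,\xi)\in\Xi.$$

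A *stratum* records, independently at each point of $\Xi$, a list of $\min\{\operatorname{Poisson}(\lambda),M\}$ independent signs with mean $f$. Let $\mathsf P$ be its law under a uniform secret, and $\mathsf Q$ its law when $f=0$.

**Step 1: embedding $T$ strata in the model.** Fix $f_1,\dots,f_T$, each either zero or the signal of a secret. We take $(X,S)$ to be a fixed encoding of a uniform point $(t,c,\xi)\in[T]\times\Xi$. The encoding does not depend on the $f_t$.

Write $X=(2z^B,x')$, $S=(2z^H,s')$, $z=(z^B,z^H)\in\mathbb R^d$ and $y=(x',s')\in\mathbb R^\ell$. With $\Lambda=TL$, set

$$y_i=\frac{3\{(t-1)\kappa+c_i-1\}+1+\xi_i/L}{3\Lambda},\qquad i\le\ell.$$

Thus each pair $(t,c_i)$ uses the middle third of its own interval of length $1/\Lambda$.

Encode $t$ and the remaining $\lfloor qd/2\rfloor$ pairs $(c_i,\xi_i)$ injectively by a point $z\in\Lambda^{-q}\mathbb Z^d\cap[0,1/2]^d$, with $z_1$ in the middle third of $[(t-1)/2T,\,t/2T]$. For each $t$ there are at least $\Lambda^{qd}/(CT)$ such points. This exceeds the number required, which is at most $L^{qd}$.

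*Encoders.* Let $\delta=c_0/(L\Lambda^q)$ for a small constant $c_0$. Multiplying linear functions by smooth cutoffs gives functions $u_i$ whose values at the design points are

$$u_i(y_i)=\delta\, j_i(c_i)\xi_i/L.$$

Here $j_i$ belongs to the secret of stratum $t$, and $u_i=0$ on null strata. They satisfy $\|u_i^{(l)}\|_\infty\le Cc_0\Lambda^{l-q}$ for $l\le q$. With $\mathbf e_1$ the first unit vector, define

$$b_0(X)=z^B+\mathbf e_1\sum_{i\le D_X-d_B}u_i(y_i),\qquad g_0(B,S)=z^H+\mathbf e_1\sum_{D_X-d_B<i\le\ell}u_i(y_i).$$

For small $c_0$, both encoders satisfy Assumption 2, and $(B,H)$ is within $\Lambda^{-q}/4$ of $z$ in every coordinate.

*Heads.* Around each lattice point $z$ used by a non-null stratum, define $h(B,H)$ to be

$$\varsigma\,\Psi\Big(\frac{B_1-z_1^B+H_1-z_1^H}{\delta}+\sum_{i>\ell}j_i(c_i)\xi_i/L\Big)$$

times a smooth cutoff. The cutoff equals one within sup-distance $\Lambda^{-q}/4$ of $z$ and zero beyond $\Lambda^{-q}/2$. Put $h=0$ elsewhere. Then $h(B,H)=f_t(c,\xi)$ at every design point. By (6),

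$$\|h\|_{W^{p,\infty}}\le C\alpha\delta^{-p}\le CL^{p(q+1)-D/2}\,T^{pq}\le CL^{-1/4}.$$

Let $W$ be an independent fair coin, let $S(0)=S(1)$, and let $Y$ be binary. Set

$$r_0(0,\cdot)=\tilde\mu_0(0,\cdot)=\tfrac12,\qquad r_0(1,\cdot)=\frac{2+h}4,\qquad\tilde\mu_0(1,\cdot)=\frac1{2+h}.$$

In the treated arm, $(R,RY)$ equals $(1,1)$, $(1,0)$ or $(0,0)$ with probabilities $1/4$, $(1+h)/4$ and $(2-h)/4$. These are affine in $h$ and valid at $h=\pm1$. So one sign with mean $h$ suffices to simulate one observation.

It remains to check the marginal head. The covariate $X$ determines $t$, while $y_\ell$ is a coordinate of $S$. Since $j_\ell(c_\ell)\not\equiv0\pmod L$, the sum $\sum_ij_i(c_i)\xi_i$ is uniform modulo $L$ given $X$. Over these phases, $\operatorname{cas}$ has mean zero and mean square one.

Expanding $1/(2+h)$ therefore gives $\mu_0(1,X)=1/2+\Delta_t$. Here $\Delta_t=0$ on null strata, and otherwise

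$$\Delta_t=\Delta+O(\alpha^3),\qquad\Delta=\alpha^2/(4\pi).$$

The strata occupy intervals of $B_1$ separated by at least $1/(CT)$. Hence $\Delta_t$ is a function of $B_1$ with Sobolev norm $O(\alpha^2T^p)=o(1)$. The law belongs to $\mathcal P$, and $\tau_0=T^{-1}\sum_t\Delta_t$.

**Step 2: an estimator gives a weak test.** Put $n=\lfloor T\lambda|\Xi|/2\rfloor$. Then

$$n\Delta^2\asymp T^{1/3}\varrho^4(\kappa/L)^DM^{-6}\asymp T^{1/10}M^{-6}.$$

Since $n$ is polynomial in $L$, there is $c'>0$ with $n^{-1/2+c'}=o(\Delta)$. Suppose that a polynomial-time $\tilde\tau$ has error at most $n^{-1/2+c'}$ with probability at least $2/3$, for all $P\in\mathcal P$ and all large $n$.

Given $T$ strata, draw $n$ of their signs without replacement, in random order. Convert them to observations and output $\mathsf T=\mathbf 1\{\tilde\tau>\Delta/2\}$. If there are too few signs, output zero. Both a shortage and a truncated Poisson count have probability $o(1)$. Given the secrets, the sample is therefore within total variation $o(1)$ of an i.i.d. sample from Step 1.

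Let $G(v)=E\,\mathsf T$ when the strata are i.i.d. from $\mathsf P_v=v\mathsf P+(1-v)\mathsf Q$. Under this law, $\tau_0/\Delta\to v$ in probability, so

$$G(2/3)-G(1/3)\ge1/3-o(1).$$

Let $F_{t,v}$ be the conditional mean of $\mathsf T$ given stratum $t$. By independence of the strata,

$$G'(v)=\sum_t(\mathsf P-\mathsf Q)F_{t,v},\qquad\sum_t\operatorname{Var}_{\mathsf P_v}F_{t,v}\le\operatorname{Var}\mathsf T\le\tfrac14.$$

Define $F$ by averaging $F_{t,v}-\mathsf QF_{t,v}$ over $t$, over $v\in[1/3,2/3]$, and over a simultaneous flip of all signs in the stratum. The flip preserves both $\mathsf P$ and $\mathsf Q$, and both laws are at most $3\mathsf P_v$. By Jensen's inequality, for large $L$ the even function $F$ satisfies

$$\mathsf QF=0,\qquad\mathsf PF\ge\frac1{2T},\qquad\mathsf PF^2+\mathsf QF^2\le\frac CT.\tag{13}$$

**Step 3: a hypergraph gives a stratum.** Label the parts of the hypergraph by $[D]\times[\kappa]$. For $c\in[\kappa]^D$ and $j\in[L_0]^D$, read the hyperedge that uses vertex $j_i$ of part $(i,c_i)$ for each $i$.

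Let $\phi$ be the standard normal density. If the edge is present, draw $Z_{c,j}\sim N(1/M,1)$. Otherwise draw it, by rejection sampling, from the density proportional to $\{2\phi(x)-\phi(x-1/M)\}_+$. The discarded negative part has mass $e^{-\Omega(M^2)}$. Fill the remaining indices $j\in\{0,\dots,L-1\}^D$ with fresh standard normals.

Up to total variation $o(1)$, the array $Z$ is standard Gaussian under the null. Under the alternative, it has an added mean $1/M$ at the entries $(c,(j_i(c_i))_i)$, where the maps $j_i$ list the clique vertices. Process it as follows.

1. Permute the vertex labels uniformly within each part, and multiply $Z$ by a random sign.
2. Apply the orthogonal transform $Z'_{c,\xi}=L^{-D/2}\sum_j\operatorname{cas}(2\pi j\cdot\xi/L)Z_{c,j}$.
3. Multiply by $\varrho$ and add independent $N(0,1-\varrho^2)$ noise.
4. Rotate each entry together with $M-1$ fresh standard normals. This gives $M$ independent unit-variance normals, each with the entry's mean divided by $\sqrt M$. Keep the signs of the first $\min\{\operatorname{Poisson}(\lambda),M\}$ of them.

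The output $\mathcal D$ has law $\mathsf Q$ under the null, and law $\mathsf P$ for every fixed clique. Define $\bar F(Z)=E[F(\mathcal D)\mid Z]$.

**Step 4: $\bar F$ is small under the null.** Fix the permutation and the sign. The pairs $(Z'_x,\mathcal D_x)$, $x\in\Xi$, are then i.i.d. Let $\mathsf K$ be conditional expectation from functions of $\mathcal D_x$ to functions of $Z'_x$. It respects the orthogonal decomposition into constants, odd functions and centered even functions.

The length of the list $\mathcal D_x$ is independent of $Z'_x$. If a function $u$ vanishes on lists shorter than $i$, Cauchy–Schwarz therefore gives

$$\|\mathsf Ku\|_2^2\le\lambda^i\|u\|_2^2.$$

Odd functions vanish on the empty list, so this applies to them with $i=1$. For a centered even function, subtract its conditional mean given the length. This leaves $\mathsf Ku$ unchanged and does not increase the norm. The result vanishes on lists of length at most one, so the bound applies with $i=2$.

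Expand $F$ in the tensor product of these decompositions. Since $F$ is centered and even, each nonzero component has at least two odd factors or at least one centered even factor. The images of the components remain orthogonal. Averaging over the permutation and sign gives

$$E\bar F^2\le\lambda^2\,\mathsf QF^2\le CT^{-7/3}.$$

Hence $|\bar F|<\tfrac12T^{-13/12}$ with probability $1-o(1)$.

**Step 5: $\bar F$ is large under the alternative.** Fix the clique and write $Z=\theta+\mathsf N$, with $\mathsf N$ standard Gaussian. Operations 1 and 2 are orthogonal, so operation 3 can be performed first.

Let $\Theta(y)$ be the mean of $F$ after operations 1, 2 and 4 are applied to $\varrho\theta+y$. With $\mathsf N'$ an independent copy of $\mathsf N$,

$$\bar F(\theta+\mathsf N)=E\big[\Theta(\varrho\mathsf N+\sqrt{1-\varrho^2}\,\mathsf N')\mid\mathsf N\big].$$

Moreover, $E\Theta(\mathsf N)=\mathsf PF$ and $E\Theta(\mathsf N)^2\le\mathsf PF^2$.

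The displayed operator multiplies the Hermite component of degree $i$ by $\varrho^i$. By (13), $\bar F$ is thus the sum of a polynomial $\Gamma(\mathsf N)$ of degree at most 19 and a remainder, with

$$\|\Gamma\|_2\ge E\Gamma\ge\frac1{2T},\qquad\|\bar F-\Gamma\|_2\le C\varrho^{20}T^{-1/2}=CT^{-7/6}.$$

The inequality of Carbery and Wright (2001) states that a nonzero polynomial of degree at most $i$ in independent Gaussians satisfies $P(|\Gamma|\le u\|\Gamma\|_2)\le Ci\,u^{1/i}$, in any dimension. Together with Chebyshev's inequality for the remainder, it shows that $|\bar F|>2T^{-13/12}$ with probability $1-o(1)$.

**Conclusion.** The value $\bar F(Z)$ is the difference of the acceptance probabilities of two polynomial-time randomized procedures. Both draw $t$, $v$ and the other strata, and then run $\mathsf T$. One fills stratum $t$ from Step 3, with a random flip, and the other fills it from $\mathsf Q$.

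Using $T^3$ runs of each estimates $\bar F(Z)$ with error $O_P(T^{-3/2})$. Comparing the absolute value of this estimate with $T^{-13/12}$ detects the clique with vanishing error.

The estimator receives only bits and fixed rational points. Carrying out the sampling with polynomially many bits changes these discrete inputs with negligible probability. We have therefore contradicted Assumption 3. ∎

### A.4 Proof of Corollary 3

(a) Since $a\le2\beta$, we have $\chi\le(1+4/p)/s_{\rm comp}$, which is below 4 when $s_{\rm comp}>1/4+1/p$. If $s_{\rm comp}>1/2$ and $d_B\ge6$, every head and the surrogate encoder have order above 3. Thus $p\ge4$.

(b) Apply Theorem 2 with the following parameters.

| $p$ | $q$ | $(d_B,d_H)$ | $(D_X,D_S)$ | $s_{\rm comp}$ | Condition (6) |
|---|---|---|---|---|---|
| 2 | 8 | $(1,2)$ | $(15,14)$ | $8/15$ | $38>36$ |
| 3 | 30 | $(1,4)$ | $(59,58)$ | $30/59$ | $187>186$ |

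For $p=1$, lower the order of the treatment head in the first row to 1. This enlarges the model and leaves $s_{\rm comp}$ unchanged.

(c) Take $d_B=1$, $d_H=4p-2$ and $D_X=D_S=q/4+3p$, where $q$ is a large multiple of 4. The left side of (6) equals $2p(q+1)+1$, so the model is hard. For large $q$ we have $\beta=4-1/p$, so $s_{\rm comp}>1/4$. As $q\to\infty$, we have $a\to1/2$ and hence $\chi\to4$. ∎
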